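\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\Learn}{\mathsf{Learn}}

\title{Learning Partitions in Few Rounds:\\ A Short Proof of the Optimal Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many pairwise same-set queries a deterministic algorithm needs to recover a partition of $n$ elements into at most $k$ classes in $r$ rounds. Black, Mazumdar, and Saha (COLT 2025) showed that for $k\ge r+2$ the answer is $n^{1+\frac{1}{2^r-1}}k^{1-\frac{1}{2^r-1}}$, up to a factor $O(r)$. Their lower bound builds a hard partition out of nested families of independent sets.

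We give a short, self-contained proof in which this construction is replaced by one rule: in each round, the adversary keeps as many elements as possible from hearing ``yes'', subject to a budget on the number of classes. The same proof removes the factor $r$ whenever $k\ge 2r+2$. One further observation determines the complexity up to absolute constants for all $r+2\le k\le n$.
\end{abstract}

\section{Introduction}

Recovering a hidden partition from pairwise tests is a basic task in clustering and entity resolution. A universe $U$ of $n$ elements carries an unknown \emph{$k$-partition}, that is, a partition into at most $k$ classes, where $k$ is known. A \emph{same-set query} names two elements and is answered ``yes'' if they share a class and ``no'' otherwise. An \emph{$r$-round} algorithm submits $r$ batches of queries, some possibly empty, and chooses each batch after seeing the answers to the earlier ones. With unlimited rounds, $\Theta(nk)$ queries are necessary and sufficient for $2\le k\le n$ \cite{RS07,LM22}. With one round the cost is $\Theta(n^2)$ already for $k=3$ \cite{BLMS24}.

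\paragraph{The tradeoff between queries and rounds.}
The main theorem of Black, Mazumdar, and Saha \cite{BMS25} describes the deterministic complexity between these extremes. Its harder half is the lower bound. They iterate Tur\'an's theorem to find many disjoint independent sets of equal size in the graph of queries. A Carving Lemma cuts these sets out of the current partition without contradicting past answers. An induction then maintains prescribed sizes for $r-1$ rounds, and a separate argument handles the last round.

\paragraph{A greedy adversary.}
We let the adversary choose, among all partitions that fit its past answers and its current budget of classes, one that leaves the most elements without a ``yes''. Its answers are then consistent by definition, and the analysis follows a single number through the rounds. There are no independent sets to maintain and no sizes to prescribe. The adversary plays the last round like any other, and $n$ need not be large. The only tools are counting degrees and linearity of expectation.

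\paragraph{Organization.}
Section~\ref{sec:results} states the bounds, and Section~\ref{sec:related} credits the ideas we borrow. Sections~\ref{sec:LB} and~\ref{sec:UB} contain the complete proofs of the lower and upper bounds. Section~\ref{sec:small} is a supplement for $k$ close to $r$, which those proofs do not use.

\subsection{Results}\label{sec:results}

Throughout, $\eps:=\frac{1}{2^r-1}$, and query counts are worst-case totals over all rounds. The first result is \cite[Theorem 1.1]{BMS25}, with the constant $4$ in place of $8$.

\begin{theorem}[Upper bound]\label{thm:UB}
For all $n,k,r\ge1$, a $k$-partition of $n$ elements can be learned deterministically in $r$ rounds with at most $4n^{1+\eps}k^{1-\eps}$ same-set queries.
\end{theorem}

The second result contains \cite[Theorem 1.2]{BMS25}, which is the bound $\Omega(\frac1r n^{1+\eps}k^{1-\eps})$.

\begin{theorem}[Lower bound]\label{thm:LB}
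Let $r\ge1$ and $r+2\le k\le n$. If a deterministic $r$-round algorithm learns every $k$-partition of $n$ elements, then its number of same-set queries is at least
\[
\frac1{32}\,n^{1+\eps}(k-r-1)^{1-\eps}\;\ge\;\frac{1}{96r}\,n^{1+\eps}k^{1-\eps}.
\]
\end{theorem}

Nothing is lost in the two hypotheses on $k$. The condition $k\ge r+2$ is also assumed in the proof in \cite[Section 2.2]{BMS25}. It cannot be dropped: if $k\le r+1$, one can learn one class per round and finish with at most $(k-1)n$ queries. For $k>n$ the complexity is exactly $\binom n2$, because an algorithm that hears only ``no'' cannot skip a pair. This gives the bound $\Omega(\frac1r n^{1+\eps}k^{1-\eps})$ for $n<k=O(rn)$, and larger $k$ are excluded in that proof as well.

For $k\ge2r+2$, Theorems~\ref{thm:UB} and~\ref{thm:LB} are within a factor $256$ of each other, however large $r$ is. For smaller $k$, the quantity $k-r-1$ turns out to be the right parameter.

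\begin{theorem}[Tight bound for every number of rounds]\label{thm:tight}
For $r\ge1$ and $r+2\le k\le n$, the deterministic $r$-round query complexity is $\Theta\big(nk+n^{1+\eps}(k-r-1)^{1-\eps}\big)$, with absolute implied constants.
\end{theorem}

\subsection{Additional Related Work}\label{sec:related}

The closest work is \cite{BMS25}, which has the only earlier proof of the $r$-round lower bound that we know. From it we take the plan of following the elements that have heard only ``no'', spending new classes on them in each round, and finally splitting or joining a pair of them. The algorithm of Section~\ref{sec:UB} is also theirs. We only reparametrize it, so that the induction needs no identities between fractional exponents. Their separate results on subset queries are not treated here.

A recurrence that squares in every round goes back to Valiant's lower bound for finding a maximum in parallel \cite{Val75}, and the exponent $1+\frac1{2^r-1}$ appears for that problem in \cite{HH80}. Devanny, Goodrich, and Jetviroj \cite{DGJ16} merge rapidly growing groups to compute equivalence classes in parallel. They, and Liu and Mukherjee \cite{LM22}, use recoloring adversaries against sequential algorithms. The adversary of \cite{LM22} says ``no'' whenever it can, and ours may be seen as a batched version with a growing budget. Claim~\ref{clm:degree} adapts the degree argument of \cite[Appendix A]{LM22}. The experiment in the proof of Lemma~\ref{lem:square} is the color-trial step of distributed coloring \cite{Lub93,Joh99}, analyzed by the standard deletion method \cite[Chapter 3]{AS16}.

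Chakrabarty, Dudeja, and Saulpic \cite{CDS26} recently showed that determinism is essential: three randomized rounds suffice for $O(nk\log n)$ queries. They also extend the two-round lower bound to randomized algorithms, using an instance in which a random subset is spread over random classes.

\section{Lower Bound via a Greedy Adversary}\label{sec:LB}

This section proves Theorem~\ref{thm:LB}. We describe partitions by colorings $\chi\colon U\to[k]=\{1,\dots,k\}$. A coloring is \emph{consistent} with a list of answers if the ``yes'' pairs are monochromatic and the ``no'' pairs are not.

\subsection{Proof Overview}

An element that has heard only ``no'' is not tied to a class. It may take any color absent from the elements it was compared with. Suppose there are $s$ such elements, $m$ unused colors, and $q$ queries in all. Handing out the unused colors at random keeps about $ms^2/q$ of these elements from hearing ``yes'' for one more round, and the greedy adversary does at least as well. After rescaling, then, $s$ is at worst squared in each round. A correct algorithm must bring $s$ below $k$, and doing so in $r$ squarings forces $q$ to be large. An early loss is squared more often than a late one, so we release about half of the colors in the first round, a quarter in the second, and so on.

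\subsection{Proof of Theorem~\ref{thm:LB}}

Fix a correct deterministic $r$-round algorithm, and put
\[
\ell:=k-r-1\ge1,\qquad \ell_t:=\lceil \ell/2^t\rceil,\qquad k_t:=1+\ell_1+\dots+\ell_t .
\]
Then $k_0=1$ and $k_r<1+\ell+r=k$. Let $G_t$ be the graph on $U$ whose edges are the pairs queried in the first $t$ rounds.

\paragraph{The adversary.}
Start with the constant coloring $\chi_0\equiv1$. In round $t$, a \emph{candidate} is a coloring $U\to[k_t]$ consistent with the first $t-1$ rounds; $\chi_{t-1}$ is one. Its \emph{score} is the number of elements that lie on no monochromatic edge of $G_t$. The adversary picks a candidate $\chi_t$ of maximum score and answers round $t$ according to $\chi_t$.

\medskip
Play the game to the end, and let $q$ be the number of edges of $G_r$. All answers agree with $\chi_r$, so the algorithm makes at least $q$ queries on the $k$-partition given by $\chi_r$. Let $S_t$ be the set of elements involved in no ``yes'' answer in the first $t$ rounds. Thus $U=S_0\supseteq S_1\supseteq\dots\supseteq S_r$, and $|S_t|$ is the maximum score in round $t$. We need two facts, both proved in Section~\ref{sec:deferred}.

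\begin{lemma}[End of the game]\label{lem:end}
$S_r$ is a clique of $G_r$ with at most $k-1$ elements.
\end{lemma}

\begin{lemma}[Squaring Lemma]\label{lem:square}
For $1\le t\le r$, we have $|S_t|\ge \ell_t|S_{t-1}|^2/(8q)$.
\end{lemma}

Set $u_t:=\ell|S_t|/(2^{t+5}q)$. Since $\ell_t\ge\ell/2^t$, Lemma~\ref{lem:square} gives $u_t\ge u_{t-1}^2$. Lemma~\ref{lem:end} gives $|S_r|\le \ell+r\le2^r\ell$. Therefore
\[
u_0^{2^r}\le u_r\le\frac{\ell^2}{32q}=u_0\cdot\frac{\ell}{n},
\qquad\text{and so}\qquad
\frac{\ell n}{32q}=u_0\le\Big(\frac\ell n\Big)^{\eps}.
\]
This says that $q\ge\frac1{32}n^{1+\eps}\ell^{1-\eps}$. The second inequality of the theorem holds because $k=\ell+r+1\le3r\ell$. \qed

\subsection{Deferred Proofs}\label{sec:deferred}

All three proofs below use the same move.

\begin{observation}[Recoloring]\label{obs:recolor}
Take a coloring consistent with the first $t$ rounds, and recolor some elements of $S_t$ so that afterwards none of them lies on a monochromatic edge of $G_t$. The result is still consistent with the first $t$ rounds.
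\end{observation}

Indeed, every query involving a recolored element was answered ``no'', and the other queries are unaffected.

\begin{proof}[Proof of Lemma~\ref{lem:end}]
The coloring $\chi_r$ does not use color $k$. Let $u,v\in S_r$ be distinct. If they have the same color, give $u$ color $k$. If they have different colors and are not adjacent in $G_r$, give both color $k$. In either case Observation~\ref{obs:recolor} yields a second $k$-partition consistent with all the answers, contradicting correctness. So the elements of $S_r$ are pairwise adjacent and have distinct colors in $[k-1]$.
\end{proof}

The next claim ensures that the sampling probability in the proof of Lemma~\ref{lem:square} is at most $1$.

\begin{claim}\label{clm:degree}
$4q\ge\ell_1n$.
\end{claim}

\begin{proof}
Let $v$ have degree less than $\ell_1$ in $G_r$, and suppose that $v\in S_{t-1}\setminus S_t$ for some $t$. Since $k_t\ge\ell_1$, some color in $[k_t]$ is given by $\chi_t$ to no neighbor of $v$. Changing $\chi_t(v)$ to this color produces a candidate for round $t$, by Observation~\ref{obs:recolor} for $t-1$ rounds. The change creates no monochromatic edge in $G_t$ and removes those at $v$. So it raises the score, which is impossible.

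Hence all elements of degree less than $\ell_1$ lie in the clique $S_r$. Being pairwise adjacent, they number at most $\ell_1\le k/2\le n/2$. Summing the degrees of the other elements gives $2q\ge\ell_1n/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $s:=|S_{t-1}|$ and $p:=\ell_ts/(4q)$. We have $p\le1$ by Claim~\ref{clm:degree}. Independently and with probability $p$, each element of $S_{t-1}$ \emph{proposes} a uniformly random one of the $\ell_t$ colors in $[k_t]\setminus[k_{t-1}]$. A proposal \emph{succeeds} if no neighbor in $G_t$ proposes the same color. (The game is already fixed; this experiment is only part of the analysis.)

Modify $\chi_{t-1}$ by carrying out the successful proposals. Since $\chi_{t-1}$ uses none of the proposed colors, no recolored element lies on a monochromatic edge of $G_t$. By Observation~\ref{obs:recolor} for $t-1$ rounds, the result is a candidate for round $t$. Its score is at least the number of successes, so that number never exceeds $|S_t|$.

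Each of the at most $q$ edges of $G_t$ has equal proposals at its ends with probability at most $p^2/\ell_t$, and it then spoils two proposals. Taking expectations,
\[
|S_t|\;\ge\;ps-\frac{2qp^2}{\ell_t}\;=\;\frac{ps}{2}\;=\;\frac{\ell_ts^2}{8q}.\qedhere
\]
\end{proof}

\section{Low-Round Algorithm via Repeated Squaring}\label{sec:UB}

This section proves Theorem~\ref{thm:UB}. Algorithm~\ref{alg:learn} is the block recursion of \cite{BMS25}, driven by a real parameter $x>0$ that is squared at each call.

\begin{algorithm}[ht]
\caption{$\Learn(V,x)$}\label{alg:learn}
Set $b:=\lceil4kx\rceil$ and cut $V$ into $\lceil|V|/b\rceil$ blocks of size at most $b$\;
\textbf{Query} all pairs inside each block, in one round\;
\textbf{If} $|V|\le b$, \textbf{return} the partition of $V$ just found\;
Form $R$ by taking from each block one representative of each class that meets it\;
Run $\Learn(R,x^2)$, put each element in the class of its representative, and \textbf{return} the result\;
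\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Every element shares a class with its representative, so the output is correct whenever the recursion ends. We show by induction on $r$ that
\begin{quote}
if $|V|=n\le kx^{2^r-1}$, then $\Learn(V,x)$ uses at most $r$ rounds and $4nkx$ queries.
\end{quote}
The theorem is the case $x=(n/k)^\eps$.

The first round costs at most $n(b-1)/2\le2nkx$ queries. If $n\le b$, we are done, and this always happens when $r=1$. Otherwise there are at most $2n/b$ blocks, each with at most $k$ representatives, so
\[
|R|\le\frac{2nk}{b}\le\frac{n}{2x}\le k\,(x^2)^{2^{r-1}-1}.
\]
By induction, the recursive call uses at most $r-1$ rounds and $4|R|kx^2\le2nkx$ queries.
\end{proof}

\section{Tight Bounds when $k$ is Close to $r$}\label{sec:small}

To match the factor $(k-r-1)^{1-\eps}$ in Theorem~\ref{thm:LB}, we run Algorithm~\ref{alg:learn} alongside the algorithm that learns one class per round.

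\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For $2\le k\le n$, every deterministic algorithm needs at least $(k-1)n-\binom k2\ge nk/4$ queries, regardless of the number of rounds \cite[Theorem 1.2]{LM22}. Together with Theorem~\ref{thm:LB}, this proves the lower bound.

For the upper bound, let $\ell:=k-r-1$. To \emph{reveal} a class is to compare one of its elements with all of $U$. Once $k-1$ classes are revealed, or every element is in a revealed class, the partition is known and we stop.

Run $\Learn(U,(n/\ell)^\eps)$ with $\ell$ in place of $k$, and with two changes. In each round, also reveal one new class. When forming $R$, omit all revealed classes. The analysis in Section~\ref{sec:UB} uses the number of classes only to bound the number of representatives per block. So as long as each block supplies at most $\ell$ of them, the block queries total at most $4n^{1+\eps}\ell^{1-\eps}$, and a call in round $r$ returns without forming $R$.

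Suppose instead that after some round $t<r$, for the first time, a block would supply more than $\ell$ representatives. They lie in distinct unrevealed classes. Abandon the recursion, reveal $\ell+1$ of these classes in round $t+1$, and reveal one new class in each later round. By the end of round $r$ this reveals
\[
t+(\ell+1)+(r-t-1)=k-1
\]
classes, unless we have stopped earlier. In both cases the total cost is at most $(k-1)n+4n^{1+\eps}\ell^{1-\eps}$.
\end{proof}

\end{document}
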